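\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
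\def\NN{\mathcal{NN}}

\begin{document}
\title{Optimal rates of approximation by norm constrained deep networks with general activation functions and applications to nonparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the activation function affects approximation by deep networks of unrestricted width and bounded path norm. The answer depends on two growth exponents $v$ and $r$ of the wavelet coefficients of the activation. For every non-affine Lipschitz activation that has these exponents, in dimension $d\ge3$ and with $L\ge2$ hidden layers, path norm $M$ gives the worst-case error $M^{-\alpha/(\tau_L-\alpha)+o(1)}$ on H\"older functions of smoothness $\alpha<\tau_L$. Here $\tau_1=(d+3)/2-r$ and $\tau_{L+1}=d/2+(2-v)(1-d/(2\tau_L))$. It follows that sigmoid, tanh, GELU and ReLU networks share one exponent, and that no non-affine Lipschitz activation is worse. Sine networks are polynomially better at every depth. Trainable activations, as in Kolmogorov--Arnold networks, are better again and are the best possible. The same numbers $\tau_L$ give the metric entropy exponents of the network classes. As an application, least squares over over-parameterized networks with any of these activations attains the minimax exponent for H\"older regression with $\alpha<\tau_L$.
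\end{abstract}

\section{Introduction}

When a neural network has more parameters than there are samples, its statistical behavior has to be controlled through the size of its weights. A standard measure of this size is the path norm, the sum over all paths from an input to the output of the product of the absolute weights on the path \cite{neyshabur,ew}. For Lipschitz activations it bounds the Rademacher complexity at any width. To turn such a bound into a rate of convergence, one must know how well networks of path norm at most $M$ approximate the target.

Most results on this problem concern ReLU. Extending work of Bach \cite{bach}, Yang and Zhou \cite{yz} proved that shallow ReLU networks approximate the H\"older ball $\cH^\alpha$ in $d$ variables at the rate
\begin{equation}\label{rate}
M^{-\frac{\alpha}{\tau-\alpha}},\qquad \alpha<\tau,
\end{equation}
with $\tau=(d+3)/2$, and that a bounded norm suffices for $\alpha>\tau$. We call $\tau$ the \emph{critical smoothness}; a smaller value means faster approximation. For deep ReLU networks, the lower bound of Jiao, Wang and Yang \cite{jwy} corresponds to $\tau\ge d/2$. It was conjectured in \cite{yz} that the shallow rate remains optimal at every fixed depth, and this was recently disproved in \cite{sep}. Less is known for other activations. Barron's Fourier representation \cite{barron} gives $\tau\le(d+2)/2$ for shallow sine networks, and Siegel and Xu \cite{sx} found the metric entropy of the main shallow classes. Nakhleh and Nowak \cite{nn} introduced deep variation spaces for many activations and bounded their entropy, but left the sharp exponent beyond one hidden layer open.

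The paper \cite{yz} ends by asking how its theory depends on the activation function, and whether over-parameterized networks can be minimax optimal. The second question was answered for shallow ReLU networks in \cite{yz2}. Here we address both questions for general Lipschitz activations and arbitrary fixed depth.

We attach two indices $0\le r\le v\le1$ to an activation, or to a family of activations. Consider $m$ consecutive wavelet coefficients of the activation, at any one scale and location. Their largest possible $\ell^1$ norm is about $m^v$, and their largest possible correlation with $m$ random signs is about $m^r$. Our main theorem says that for $d\ge3$ and $L\ge2$ hidden layers the critical smoothness equals $\tau_L$, where
\begin{equation}\label{tau}
\tau_1=\frac{d+3}{2}-r,\qquad \tau_{L+1}=\frac d2+(2-v)\Big(1-\frac{d}{2\tau_L}\Big).
\end{equation}
Thus $r$ describes the first layer and $v$ describes every later layer. Table \ref{table} lists examples, and the main consequences are the following.
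\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item All non-affine activations whose derivative has bounded variation have the same exponents. They include sigmoid, tanh, softplus, GELU, SiLU and ReLU. Every non-affine Lipschitz activation does at least as well.
\item Periodic activations such as the sine \cite{siren} are strictly better at every depth. For $d=3$, two sine layers have a better exponent than any fixed number of layers of the previous type.
\item Trainable Lipschitz activations, as in Kolmogorov--Arnold networks \cite{kan}, are strictly better than the sine for every $L\ge2$.
\item In all these cases the exponent improves strictly with each layer, and least squares over arbitrarily wide networks attains the minimax rate $n^{-2\alpha/(d+2\alpha)+o(1)}$ on $\cH^\alpha$ for $\alpha<\tau_L$.
\end{enumerate}

\renewcommand{\arraystretch}{1.4}
\begin{table}[htbp]
\centering
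\begin{tabular}{|c|c|c|c|c|}
\hline
Activation & $(v,r)$ & $\tau_1$ & $\tau_2$ & $\lim_L\tau_L$\\ \hline
sigmoid, tanh, GELU, ReLU & $(0,0)$ & $\frac{d+3}2$ & $\frac d2+\frac6{d+3}$ & $\max\{2,\frac d2\}$\\ \hline
$(1+t^2)^{-1/4}\sin t$ & $(\frac12,0)$ & $\frac{d+3}2$ & $\frac d2+\frac9{2d+6}$ & $\frac d2$\\ \hline
sine, triangle wave & $(1,\frac12)$ & $\frac{d+2}2$ & $\frac d2+\frac2{d+2}$ & $\frac d2$\\ \hline
trainable & $(1,1)$ & $\frac{d+1}2$ & $\frac d2+\frac1{d+1}$ & $\frac d2$\\ \hline
\end{tabular}
\caption{The exponents (\ref{tau}) for $d\ge3$. In the last row, $\tau_1$ is claimed only as an entropy exponent.}
\label{table}
\end{table}

For the upper bound, we build an oscillating target from products of a slowly varying amplitude and a noise-like carrier. The amplitude is computed by $L$ layers, the carrier comes from a heavy-tailed random sum of neurons, and one more layer multiplies them. For the lower bound, we show that every network is close in $L^1$ to a piecewise affine function, and then estimate Gaussian widths layer by layer.

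Section \ref{sec: app} states the approximation theorem and computes the indices of the examples. Section \ref{sec: proof} contains the proof, Section \ref{sec: regression} treats regression, and Section \ref{sec: conclusion} lists what remains open.

\section{Approximation rates for general activation functions}\label{sec: app}

Throughout, $d\ge2$ and $\Omega=[0,1]^d$. For $\alpha=k+\alpha'$ with an integer $k\ge0$ and $0<\alpha'\le1$, the space $C^\alpha$ consists of the functions on $\bR^d$ whose derivatives up to order $k$ are bounded and whose derivatives of order $k$ are $\alpha'$-H\"older. Its unit ball is $\cH^\alpha$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Constants may depend on the dimension, depth, smoothness and activations. The Fourier transform is $\widehat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$.

An \emph{activation family} is a set $\cS$ of $1$-Lipschitz functions on $\bR$, not all affine. A fixed Lipschitz activation gives a one-element family after multiplication by a constant, which does not affect any rate. The family of all $1$-Lipschitz functions gives Kolmogorov--Arnold networks with a linear first layer. The networks with $L$ hidden layers and path norm at most $M$ are defined by $\NN_0(M):=\{w\cdot x+b:\|w\|_1\le M,\ b\in\bR\}$ and
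\[
\NN_{L+1}(M):=\Big\{b+\sum_{i=1}^W a_i\,\varrho_i\circ f_i:\ W\in\bN,\ \varrho_i\in\cS,\ f_i\in\NN_L(M_i),\ \sum_{i=1}^W|a_i|M_i\le M\Big\}.
\]
Widths and biases are unrestricted. These functions are $M$-Lipschitz for the $\ell^\infty$ norm. We study
\[
\cE_L(\alpha,M):=\sup_{h\in\cH^\alpha}\ \inf_{f\in\NN_L(M)}\|h-f\|_{L^\infty(\Omega)}.
\]

Let $\cB_L$ be the closure of $\NN_L(1)$ under locally uniform convergence on $\bR^d$, in the spirit of \cite{ew,nn}. It is convex, symmetric and translation invariant. It is the sum of the constants and the compact set $\cB_L^0:=\{f\in\cB_L:f(0)=0\}$. Let $\gamma_L(g)$ be the infimum of all $M$ such that $g$ agrees on $\Omega$ with an element of $M\cB_L$. This is a lower semicontinuous, possibly infinite seminorm on $C(\Omega)$, so it obeys the triangle inequality for integrals. With
\[
\cA:=\{t\mapsto \pm s^{-1}\varrho(st+b)+c:\ \varrho\in\cS,\ s\ne0,\ b,c\in\bR\},
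\]
the definition of the networks becomes
\begin{equation}\label{hull}
\NN_{L+1}(1)=\conv\{\phi\circ f:\phi\in\cA,\ f\in\NN_L(1)\}.
\end{equation}

Fix a real even Schwartz function $\psi$ such that $\widehat\psi\ge0$ is supported in $\{1/2\le|\lambda|\le2\}$ and $\sum_{k\in\bZ}\widehat\psi(2^k\lambda)=1$ for $\lambda\ne0$. Put $\cU:=\{\psi*\phi:\phi\in\cA\}$. The letters $\varepsilon_j$ always denote independent uniform signs.

\begin{definition}
For $m\in\bN$ let
\[
V(m):=\sup_{u\in\cU}\sum_{j=1}^m|u(j)|,\qquad R(m):=\bE\sup_{u\in\cU}\sum_{j=1}^m\varepsilon_ju(j),\qquad E(m):=\sup_{u\in\cU}\Big(\sum_{j=1}^mu(j)^2\Big)^{1/2}.
\]
The family $\cS$ \emph{has indices} $(v,r)$ if $V(m)=m^{v+o(1)}$ and $R(m)=m^{r+o(1)}$ as $m\to\infty$.
\end{definition}

The quantity $E$ is needed only for one hidden layer and for the examples. We record some elementary facts. The elements of $\cU$ and their derivatives of each order are uniformly bounded, because $\psi$ has a Schwartz primitive. Also $\cU\ne\{0\}$, since a Lipschitz function whose spectrum is contained in $\{0\}$ is affine. As $\cU$ is symmetric and translation invariant, $V$ and $R$ are nondecreasing and subadditive. Together with Khintchine's inequality this gives
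\begin{equation}\label{order}
1\lesssim E(m)\lesssim R(m)\le V(m)\le\sqrt m\,E(m)\lesssim m.
\end{equation}
Fix a real even Schwartz function $\theta$ such that $\widehat\theta$ is supported in $\{1/4\le|\lambda|\le3\}$ and equals one near the support of $\widehat\psi$. The sampling theorem gives
\begin{equation}\label{sampling}
u=\theta*u=\sum_{j\in\bZ}u(j)\theta(\cdot-j),\qquad u\in\cU.
\end{equation}
Consequently, for fixed $k\ge0$ and $C>0$,
\begin{equation}\label{localsup}
\sum_{j=1}^m\ \sup_{|t-j|\le C}|u^{(k)}(t)|\lesssim V(m),\qquad u\in\cU.
\end{equation}

We state the two halves of the main theorem separately, so that they also apply when the indices do not exist.

\begin{theorem}\label{main}
Let $\cS$ be an activation family, let $0\le r\le v\le1$, and define $\tau_L$ by (\ref{tau}).
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Suppose $V(m)\ge m^{v-o(1)}$, $R(m)\ge m^{r-o(1)}$ and $L\ge2$. If $\alpha>\tau_L$, then $\gamma_L$ is bounded on $\cH^\alpha$. If $\alpha<\tau_L$, then as $M\to\infty$,
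\[
\cE_L(\alpha,M)\le M^{-\frac{\alpha}{\tau_L-\alpha}+o(1)}.
\]
The same holds for $L=1$ if $E(m)\ge m^{r-o(1)}$.
\item Suppose $V(m)\le m^{v+o(1)}$, $R(m)\le m^{r+o(1)}$ and $d\ge3-2r$. Then for $L\ge1$ and $\alpha<\tau_L$,
\[
\cE_L(\alpha,M)\ge M^{-\frac{\alpha}{\tau_L-\alpha}-o(1)}.
\]
\end{enumerate}
In particular, if $\cS$ has indices $(v,r)$, $d\ge3-2r$ and $L\ge2$, then $\cE_L(\alpha,M)=M^{-\alpha/(\tau_L-\alpha)+o(1)}$ for $0<\alpha<\tau_L$.
\end{theorem}

The condition $d\ge3-2r$ is automatic for $d\ge3$. By (\ref{order}), every activation family satisfies part (1) with $(v,r)=(0,0)$ and part (2) with $(v,r)=(1,1)$. Hence the first and last rows of Table \ref{table} are the two extremes, with no regularity assumption beyond Lipschitz continuity.

From now on we write $\beta:=2-v$. The recursion (\ref{tau}) implies
\[
\tau_{L+1}-\frac d2=\frac{\beta}{\tau_L}\Big(\tau_L-\frac d2\Big),\qquad \tau_{L+1}-\beta=\frac{d}{2\tau_L}(\tau_L-\beta).
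\]
Since $\tau_1>\max\{\beta,d/2\}$, the sequence $\tau_L$ decreases strictly to $\max\{\beta,d/2\}$. The proof of the theorem also determines the covering numbers $\cN(\epsilon,\cdot,\cdot)$ of the network classes.

\begin{corollary}\label{entropy}
If $\cS$ has indices $(v,r)$ and $d\ge3-2r$, then for every $L\ge1$,
\[
\log\cN(\epsilon,\cB_L^0,L^2(\Omega))=\epsilon^{-d/\tau_L+o(1)},\qquad\epsilon\to0.
\]
\end{corollary}

Both results are proved in the next section. We first compute the indices of the examples.

\begin{proposition}\label{examples}
Let $\varrho$ be non-affine and $1$-Lipschitz.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item If $\varrho'$ has bounded variation on $\bR$, then $\{\varrho\}$ has indices $(0,0)$.
\item If $\varrho'$ is periodic and has bounded variation on a period, the indices are $(1,1/2)$.
\item If $\varrho(t)=c(1+t^2)^{-a/2}\sin t$ with $0<a\le1$, the indices are $(1-a,\max\{1/2-a,0\})$.
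\item The family of all $1$-Lipschitz functions has indices $(1,1)$.
\end{enumerate}
In the first three cases, $E(m)=m^{r+o(1)}$.
\end{proposition}
\begin{proof}
Let $\phi=s^{-1}\varrho(s\cdot+b)$. Then $u=\psi*\phi=\widetilde\psi*\phi''$, where $\widetilde\psi$ is the Schwartz function with $\widetilde\psi''=\psi$. In case (1), the total mass of $\phi''$ does not depend on $s$ or $b$. So $V(m)\lesssim1$, and (\ref{order}) applies.

In case (2), some $u\in\cU$ is periodic and nonzero. By (\ref{localsup}) and (\ref{order}), $V(m)\asymp m$ and $E(m)\asymp\sqrt m$. If $|s|\ge m$, then $|u|\lesssim1/m$. If $|s|\le1/m$, then $\phi''$ has mass $O(1)$ on each interval of length $m$. In both ranges $\sum_{j=1}^m|u(j)|\lesssim1$. In the remaining range, with $b$ restricted to one period, the vector $(u(j))_{j=1}^m$ is an $m^{O(1)}$-Lipschitz function of $(s,b)$. It therefore lies within $\ell^1$ distance one of a fixed set of $m^{O(1)}$ such vectors. The sub-Gaussian maximal inequality yields
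\begin{equation}\label{tame}
R(m)\lesssim1+E(m)\sqrt{\log m},
\end{equation}
so $r=1/2$.

In case (3), $|\varrho(t)|+|\varrho''(t)|\lesssim(1+|t|)^{-a}$. The two formulas for $u$ give
\[
|u(t)|\lesssim\min\{|s|,\ |s|^{-1},\ (1+|t+b/s|)^{-a}\}.
\]
For $s=1$ and $b=0$ we have $u(t)=ct^{-a}\sin t+O(t^{-1-a})$ as $t\to\infty$, since $\widehat\psi(1)=1$. These estimates determine the exponents of $V$ and $E$. They also show that $|u|\lesssim1/m$ on $[1,m]$ unless $1/m\le|s|\le m$ and $|b|\le m^{O(1)}$. So (\ref{tame}) holds again.

In case (4), $\phi=c\sum_{j=1}^m\varepsilon_j\psi(\cdot-j)$ is $1$-Lipschitz for a small constant $c>0$. This choice gives $R(m)\ge cm\|\psi\|_{L^2}^2$.
\end{proof}

\begin{remark}\label{width}
Polynomial width suffices. After subtracting their values at $0$, the terms of a convex combination in (\ref{hull}) are $1$-Lipschitz and bounded by one on $\Omega$. Random sampling and Hoeffding's inequality on a grid give an average of $k$ terms with uniform error $O(\sqrt{\log k/k})$. Doing this at each layer, we approximate any element of $M\cB_L$ on $\Omega$ within $O(M\sqrt{\log k/k})$ by a network in $\NN_L(M)$ of width at most $k^L$.
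\end{remark}

\begin{remark}
The path norm is at most the product $\kappa$ of matrix norms used in \cite{jwy,yz}. Our lower bounds therefore also hold under the constraint $\kappa\le M$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec: proof}

We write $X\lessapprox Y$ if $X\le C_\eta m^\eta Y$ for every $\eta>0$. In Section \ref{sec: widths} the parameter $N$ takes the place of $m$ in this notation. A \emph{dyadic} number is an integer power of two. For a kernel $k$ on $\bR$ we put $k_s:=sk(s\,\cdot)$.

We use the following standard facts \cite[Chapters 3, 4 and 11]{lt}. For a bounded set $T\subseteq\bR^n$ let $w(T):=\bE\sup_{t\in T}\langle\mathbf g,t\rangle$, where $\mathbf g$ is a standard Gaussian vector.
\begin{enumerate}[label=\textnormal{(G\arabic*)},parsep=0pt]
\item For a linear map $A$, $w(AT)\le\|A\|w(T)$.
\item If $T$ is symmetric, then $\bE\sup_T\langle\varepsilon,t\rangle\lesssim w(T)\lesssim\sqrt{\log(2n)}\,\bE\sup_T\langle\varepsilon,t\rangle$.
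\item For symmetric sets $T_1,\dots,T_k$, $w(\bigcup_iT_i)\lesssim\sqrt{\log(2k)}\max_iw(T_i)$.
\item (Sudakov) $\log\cN(\epsilon,T,\ell^2)\lesssim w(T)^2/\epsilon^2$.
\end{enumerate}

\subsection{Smooth operations cost one layer}

Let $\gamma_\bR$ be the gauge of the closed convex hull of $\cA$, where the closure is taken for locally uniform convergence. The invariances of $\cA$ give $\gamma_\bR(F(s\,\cdot))=|s|\gamma_\bR(F)$, and $\gamma_\bR(k*F)\le\|k\|_{L^1}\gamma_\bR(F)$ for Schwartz $k$. By (\ref{hull}), $\gamma_{L+1}(F\circ f)\le\gamma_\bR(F)\gamma_L(f)$.

\begin{lemma}\label{smooth}
Every Schwartz function $F$ on $\bR$ satisfies $\gamma_\bR(F)\lesssim\|F\|_{L^1}+\|F'''\|_{L^1}$. For a Schwartz function $F$ on $\bR^k$ and $L\ge0$,
\[
\gamma_{L+1}(F(f_1,\dots,f_k))\le C_F\sum_{i=1}^k\gamma_L(f_i),
\]
where $C_F$ is bounded by a fixed Schwartz seminorm of $F$. Moreover, $\gamma_{L+1}\lesssim\gamma_L$.
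\end{lemma}
\begin{proof}
Choose $u\in\cU$ with $u(0)\ne0$ and a smooth even probability density $p$ supported in $\{1\le|s|\le2\}$. Put $\Psi(t)=\int u(st)p(s)ds$. Then $\gamma_\bR(\Psi)<\infty$, $\Psi(0)\ne0$, and $\Psi$ is real and even with spectrum in $\{1/2\le|\lambda|\le4\}$. The function $u$ has bounded primitives and derivatives of all orders. Integration by parts in $s$ therefore shows that $\Psi$ is Schwartz.

Let $c=\int_0^\infty\widehat\Psi(s)^2ds/s>0$. Calder\'on's formula gives $\psi=c^{-1}\int_{1/8}^{4}\psi*\Psi_s*\Psi_s\,ds/s$, so $\gamma_\bR(\psi)<\infty$. Now $F=\sum_K\psi_K*\theta_K*F$, with the sum over dyadic $K$ converging uniformly. Hence
\[
\gamma_\bR(F)\lesssim\sum_KK^2\|\theta_K*F\|_{L^1}\lesssim\sum_KK^2\min\{\|F\|_{L^1},K^{-3}\|F'''\|_{L^1}\},
\]
which proves the first claim.

For the second claim we may assume that $k$ is odd, by adding a variable. Fourier inversion in polar coordinates gives $F(y)=\int_{\mathbb S^{k-1}}F^\omega(\omega\cdot y)d\omega$, where $\widehat{F^\omega}(\lambda)=c_k\lambda^{k-1}\widehat F(\lambda\omega)$. Apply the first claim to each $F^\omega$. Finally, the identity function is the limit of $F(s\,\cdot)/s$ as $s\to0$ when $F(0)=0$ and $F'(0)=1$. So its gauge $\gamma_\bR$ is finite, which gives the last claim.
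\end{proof}

\subsection{The first layer}

Fix a smooth function $0\le\chi\le1$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. For $k\in\{0,\dots,m\}^d$, the function $\chi_{m,k}:=\chi(m\cdot-k)$ is supported in $\Omega':=[-2,3]^d$. Our induction uses the following property, which concerns only randomly signed sums:
\[
\mathrm P(L,\tau):\qquad\sup_{|c_k|\le1}\bE\,\gamma_L\Big(\sum_k\varepsilon_kc_k\chi_{m,k}\Big)\lessapprox m^\tau.
\]
The next proof combines a ridgelet reproducing formula, of the type in \cite{murata,candes}, with Pisier's argument for bounding the Rademacher projection \cite[Chapter 2]{pisier}.

\begin{lemma}\label{first}
If $R(m)\ge m^{r-o(1)}$, then $\mathrm P(1,\tau_1)$ holds. If $E(m)\ge m^{r-o(1)}$, then $\gamma_1(g)\lesssim\|g\|_{C^s}$ for every $s>\tau_1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a reproducing formula.} Let $g$ be H\"older continuous and supported in $\Omega'$, with $|g|\lesssim1$. For dyadic $N\ge1$ define $g^N$ by $\widehat{g^N}(\zeta)=\widehat\psi(|\zeta|/N)\widehat g(\zeta)$. The function $g-\sum_Ng^N$ has bounded derivatives of each order. After a smooth cutoff, Lemma \ref{smooth} shows that its seminorm $\gamma_1$ is $O(1)$.

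Fix $N$, put $\widetilde g=g(\cdot/N)$ and $f=g^N(\cdot/N)$, and define the real function
\[
z(\xi,t):=\int_\bR\widehat f(\lambda\xi)|\lambda|^d\widehat\theta(\lambda)e^{-i\lambda t}d\lambda,\qquad\xi\in\bR^d,\ t\in\bR.
\]
It vanishes unless $1/6\le|\xi|\le8$. It can be written as $\int\widetilde g(y)k^\xi(\xi\cdot y+t)dy$, where the functions $k^\xi$ form a bounded set in the Schwartz space. Thus there is $C_0$ such that, for every $A>0$,
\begin{equation}\label{tail}
|z(\xi,t-j)|\le C_AN^d|t|^{-A}\qquad\text{if }|t|>C_0N\text{ and }1\le j\le N.
\end{equation}
Fourier inversion gives $\int z(\xi,t-\xi\cdot x)d\xi=(2\pi)^{d+1}f(x)\theta(t)$. Let $u_1,\dots,u_N$ lie in the linear span of $\cU$. Multiply the last identity by $\sum_ju_j(j+t)$, integrate in $t$, and use (\ref{sampling}). The result is
\begin{equation}\label{reproduce}
(2\pi)^{d+1}\Big(\sum_{j=1}^Nu_j(j)\Big)g^N(x)=\iint\sum_{j=1}^Nz(\xi,t-j)\,u_j(N\xi\cdot x+t)\,dt\,d\xi.
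\end{equation}
We will have $\gamma_\bR(u_j)\lesssim1$. By (\ref{tail}), the part $|t|>C_0N$ of the integral then has seminorm $\gamma_1$ at most $C_AN^{-A}$ for every $A$. In the other part, for $x\in\Omega$, the arguments of $u_j$ stay in an interval $I=[-C_1N,C_1N]$. Let $\gamma_I(u)$ be the infimum of $\gamma_\bR$ over the functions that agree with $u$ on $I$.

\emph{Step 2: the choice of $u_j$.} For each $\varepsilon\in\{\pm1\}^N$ choose $u_\varepsilon\in\cU$ that attains at least half of the supremum in the definition of $R(N)$. Put $u_j=\bE[\varepsilon_ju_\varepsilon]$. Then $\sum_ju_j(j)\ge R(N)/2$. We claim that
\begin{equation}\label{pisier}
\bE\,\gamma_I\Big(\sum_j\varepsilon_ju_j\Big)\lesssim\log(2N).
\end{equation}
Let $u_\varepsilon^{[k]}$ be the part of degree $k$ in the Walsh expansion of $\varepsilon\mapsto u_\varepsilon$, so that $u_\varepsilon^{[1]}=\sum_j\varepsilon_ju_j$. For $|a|\le1$, the function $\sum_ka^ku_\varepsilon^{[k]}$ is a convex combination of the $u_{\varepsilon'}$, and its seminorm $\gamma_I$ is at most $\|\psi\|_{L^1}$. Lemma \ref{smooth} and a cutoff give $\gamma_I(u)\lesssim\sqrt N\|u\|_{H^3(2I)}$. Orthogonality in the Hilbert space $H^3(2I)$ then yields $\bE\gamma_I(u_\varepsilon^{[k]})\lesssim N$ for every $k$.

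Hence the polynomial $a\mapsto\sum_{k\le\log_2(2N)}a^ku_\varepsilon^{[k]}$ is $O(1)$ on $[-1/2,1/2]$ in the seminorm $\bE\gamma_I$. Bernstein's inequality bounds the derivative of a polynomial at $0$ by twice its degree times its supremum on this interval. By the Hahn--Banach theorem it holds for any seminorm. This proves (\ref{pisier}).

\emph{Step 3: random sums.} Let $g=\sum_ky_kc_k\chi_{m,k}$ with real $y_k$. For fixed $\xi$ and $t$, the vector $(z(\xi,t-j))_{j=1}^N$ is a linear function $Ty$ of $y$. For each integer $A\ge0$,
\[
\|Ty\|_2^2\lesssim\int_\bR\big|\widehat{\Delta^A\widetilde g}(\lambda\xi)\big|^2d\lambda\lesssim N^{d-1}\|\Delta^A\widetilde g\|_{L^2}^2\lesssim N^{d-1}(N/m)^{d-4A}\|y\|_2^2.
\]
The first inequality is Parseval's identity on $[-\pi,\pi]$. The second follows from the Fourier slice theorem and the Cauchy--Schwarz inequality on hyperplanes, since the support of $\widetilde g$ has diameter $O(N)$.

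Now let $y$ consist of independent signs. Apply (G2), (G1), (G2) and then (\ref{pisier}) to obtain $\bE\gamma_I(\sum_j(Ty)_ju_j)\lesssim\|T\|\log^{3/2}(2N)$. In (\ref{reproduce}), the range of $t$ and the dilation $N\xi$ each contribute a factor $N$. So for every $A$,
\[
\bE\gamma_1(g^N)\le C_A\Big(\frac{N^{(d+3)/2}\log^{3/2}(2N)}{R(N)(1+N/m)^A}+N^{-A}\Big).
\]
Summation over $N$ proves $\mathrm P(1,\tau_1)$.

\emph{Step 4: the second assertion.} Let $\|g\|_{C^s}\lesssim1$. After multiplying by $\chi$ we may assume that $g$ is supported in $\Omega'$. Then $\|f\|_{L^2}\lesssim N^{d/2-s}$. Choose $u\in\cU$ with $\sum_{j=1}^Nu(j)^2\ge E(N)^2/2$ and use $u_j=u(j)u$ in (\ref{reproduce}). Plancherel's theorem in $t$, followed by integration in $\xi$ and then in $\lambda$, gives
\[
\iint\Big|\sum_{j=1}^Nu(j)z(\xi,t-j)\Big|^2dt\,d\xi\lesssim E(N)^2\|f\|_{L^2}^2.
\]
By the Cauchy--Schwarz inequality on $|t|\le C_0N$, we get $\gamma_1(g^N)\lesssim N^{(d+3)/2-s}/E(N)+N^{-1}$. This is summable over dyadic $N$ when $s>\tau_1$.
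\end{proof}

\subsection{Adding a layer}

We next construct the carrier. Only the $L^1$ size of the oscillations of the activation is known. We therefore use weights with Cauchy-type tails, which convert $L^1$ norms into decay of characteristic functions.

\begin{lemma}\label{carrier}
For each large $m$ there is a random continuous function $G$ on $\bR^d$ with
\[
(\bE\gamma_1(G)^2)^{1/2}\lesssim m^2(\log m)^3/V(m)
\]
such that $Z:=\psi\circ G$ has the following properties at points of $\Omega'$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Always $\bE[Z(x)Z(y)]\ge0$. If $|x-y|\le m^{-1}(\log m)^{-2}$, then $\bE[Z(x)Z(y)]\gtrsim(\log m)^{-2}$.
\item If one of the points $y_1,\dots,y_q$ is at distance at least $m^{-1}\log m$ from all the others, then $|\bE\prod_{i=1}^qZ(y_i)|\le C_q\exp(-c_q\log^2m)$, where $c_q>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=V(m)/m$ and choose $u\in\cU$ with $\sum_{j=1}^m|u(j)|\ge V(m)/2$. Since $u=\theta*u$, we have $\int_{-2m}^{2m}|u|\gtrsim V(m)$ for large $m$. By (\ref{localsup}), the integral of $|u|+|u'|$ over any interval of length $m$ is $O(V(m))$.

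Let $U(x)=u(m\xi\cdot x+t)$, where $\xi$ is uniform on the unit ball and $t$ is independent and uniform on $\{|t|\le(2+3\sqrt d)m\}$. Then $|U|\lesssim1$, $\gamma_1(U)\lesssim m$ and
\begin{equation}\label{Uupper}
\bE|U(x)|\lesssim\delta,\qquad\bE|U(x)-U(y)|\lesssim\delta m|x-y|.
\end{equation}

Suppose that $y_1$ is isolated as in (2), and that $1/2\le|\lambda_i|\le2$ for all $i$. Translating $t$ and applying Jensen's inequality in $\xi$ gives
\[
\bE\Big|\sum_i\lambda_iU(y_i)\Big|\gtrsim\frac1m\int_{-2m}^{2m}\Big|\lambda_1u+\sum_{i\ge2}\lambda_i\,u*\theta*p_i\Big|,
\]
where $p_i$ is the density of $m\xi\cdot(y_1-y_i)$. Since $\theta$ has an integrable primitive, $\|\theta*p_i\|_{L^1}\lesssim\|p_i'\|_{L^1}\lesssim1/\log m$. Therefore, when $m$ is large in terms of $q$,
\begin{equation}\label{Ulower}
\bE\Big|\sum_i\lambda_iU(y_i)\Big|\gtrsim\delta.
\end{equation}

Let $D=\delta^{-1}\log^2m$, and let $a$ have density proportional to $a^{-2}$ on $\{1\le|a|\le D\}$. For real $b\ne0$,
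\[
1-\bE\cos(ab)=\frac{|b|}{1-1/D}\int_{|b|}^{D|b|}\frac{1-\cos s}{s^2}\,ds.
\]
This is at most $\pi|b|$. When $|b|$ is bounded in terms of $q$, it is at least $c_q|b|-2/D$.

Define $G=\sum_ja_jU_j$, where the $a_j$ and $U_j$ are independent copies of $a$ and $U$, and the number of terms is an independent Poisson variable with mean $D$. Then
\[
\bE\Big(\sum_j|a_j|\Big)^2=D\,\bE a^2+(D\,\bE|a|)^2\lesssim D^2\log^2m,
\]
which gives the bound on $\gamma_1(G)$. By Fourier inversion for $\psi$,
\[
\bE\prod_{i=1}^qZ(y_i)=(2\pi)^{-q}\int\prod_{i=1}^q\widehat\psi(\lambda_i)\,\exp\Big(-D\,\bE\Big[1-\cos\Big(a\sum_i\lambda_iU(y_i)\Big)\Big]\Big)d\lambda.
\]
Property (2) now follows from (\ref{Ulower}). The integrand is nonnegative, which gives the first part of (1). For the second part, restrict the integral to $|\lambda_1+\lambda_2|\le(\log m)^{-2}$. There the exponent is $O(1)$ by (\ref{Uupper}).
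\end{proof}

The following proposition is the inductive step. Its hypothesis concerns random sums, while its conclusion holds for every smooth function.

\begin{proposition}\label{step}
Suppose $V(m)\ge m^{v-o(1)}$ and that $\mathrm P(L,\tau)$ holds for some $L\ge1$ and $\tau\ge\beta$. Put $\tau'=\beta+\frac d2(1-\beta/\tau)$. Then $\gamma_{L+1}(g)\lesssim\|g\|_{C^s}$ for every $s>\tau'$. In particular, $\mathrm P(L+1,\tau')$ holds.
\end{proposition}
\begin{proof}
\emph{Step 1: an interpolation inequality.} Let $\varphi$ be smooth and supported in $\Omega$, and suppose that $\int f\varphi\le1$ for all $f\in\cB_{L+1}$. We show that for large $m$,
\begin{equation}\label{interp}
\|\varphi\|_{L^1}\lessapprox m^{\tau'}+m^{-1}\|\nabla\varphi\|_{L^1}.
\end{equation}
Let $\ell=\lceil m^{\beta/\tau}\rceil\le m$, write $\chi_k=\chi_{\ell,k}$, and take $Z=\psi\circ G$ from Lemma \ref{carrier}. Define
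\[
c_k=\int(\sgn\varphi)\,\chi_k^2\,Z,\qquad c^*=\max_k|c_k|,\qquad f=\bE\Big[Z\sum_kc_k\chi_k^2\Big].
\]

We first bound $c^*$. For even $q$, expand $\bE c_k^q$ as an integral over $q$-tuples of points in the support of $\chi_k$. Join two points if their distance is less than $m^{-1}\log m$. Tuples with an isolated point contribute at most $C_q\exp(-c_q\log^2m)$. The other tuples have at most $q/2$ connected components, so their volume is at most $C_q(\log m)^{dq}(\ell m)^{-dq/2}$. We have $\bE(c^*)^q\le\sum_k\bE c_k^q$, and $q$ is arbitrary. Hence
\[
(\bE(c^*)^2)^{1/2}\lessapprox(\ell m)^{-d/2}.
\]

Next we bound $\gamma_{L+1}(f)$. Condition on $G$ with $c^*>0$, and put $g_1=\sum_k\varepsilon_k\chi_k$ and $g_2=\sum_k\varepsilon_k(c_k/c^*)\chi_k$, using the same signs in both. Then $|g_1|,|g_2|\le5^d$ and
\[
Z\sum_kc_k\chi_k^2=c^*\,\bE_\varepsilon[g_1g_2\,\psi\circ G].
\]
The function $y_1y_2\psi(y_3)$ agrees on $[-5^d,5^d]^2\times\bR$ with a fixed Schwartz function. Both $g_1$ and $g_2$ are covered by $\mathrm P(L,\tau)$. So Lemma \ref{smooth} and the Cauchy--Schwarz inequality give
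\begin{equation}\label{cost}
\int f\varphi\le\gamma_{L+1}(f)\lessapprox(\ell m)^{-d/2}(\ell^\tau+m^\beta)\lesssim m^{\tau'-d}.
\end{equation}

On the other hand, $f(x)=\int H(x,y)\sgn\varphi(y)\,dy$, where
\[
H(x,y)=\bE[Z(x)Z(y)]\sum_k\chi_k(x)^2\chi_k(y)^2\ge0.
\]
Since $\varphi(x)\sgn\varphi(y)\ge|\varphi(y)|-|\varphi(x)-\varphi(y)|$,
\[
\int f\varphi\ge\iint H(x,y)|\varphi(y)|\,dx\,dy-\iint H(x,y)|\varphi(x)-\varphi(y)|\,dx\,dy.
\]
By Lemma \ref{carrier}(1), the first integral is at least $cm^{-d}(\log m)^{-2d-2}\|\varphi\|_{L^1}$. The kernel $H$ is bounded and supported in $\Omega'\times\Omega'$. So by Lemma \ref{carrier}(2), the second integral is at most $C(m^{-1}\log m)^{d+1}\|\nabla\varphi\|_{L^1}$. Together with (\ref{cost}), this proves (\ref{interp}).

\emph{Step 2: duality.} Let $\nu$ be a finite signed measure on $\Omega_0=[1/4,3/4]^d$ such that $\int f\,d\nu\le1$ for all $f\in\cB_{L+1}$. Let $p^N$ be the density of $N^{-1}\sum_{j\ge1}2^{-j}Y_j$, where the $Y_j$ are independent and uniform on $[-1/4,1/4]^d$. It is smooth and even. For dyadic $N\ge1$ put $b_N=\|p^N*\nu\|_{L^1}$.

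The density $p^N$ is the convolution of $p^{2N}$ with the uniform density on a cube of side $1/(4N)$. Hence $b_N\le b_{2N}\le\|\nu\|$ and $\|\nabla(p^N*\nu)\|_{L^1}\lesssim Nb_{2N}$. By translation invariance of $\cB_{L+1}$, Step 1 applies to $\varphi=p^N*\nu$. Fix $s'\in(\tau',s)$ and take $m=\lceil N^{1+\eta}\rceil$ with $\eta>0$ small. We obtain
\[
b_N\le N^{s'}+2^{-s'-1}b_{2N},\qquad N\ge N_0,
\]
where $N_0$ does not depend on $\nu$. The finite number $b=\sup_{N\ge N_0}N^{-s'}b_N$ thus satisfies $b\le1+b/2$. It follows that $b_N\lesssim N^{s'}$ for all $N$, uniformly in $\nu$.

Let $g\in\cH^s$. Its Littlewood--Paley decomposition is $g=\sum_{N\ge1}g^N$, where $g^N$ has spectrum in $\{|\zeta|\le2N\}$ and $\|g^N\|_{L^\infty}\lesssim N^{-s}$. For a fixed large dyadic $C$, the Fourier transform of $p^{CN}$ is at least $1/2$ on $\{|\zeta|\le4N\}$. Dividing by it, with a smooth cutoff, we write $g^N=p^{CN}*h^N$ with $\|h^N\|_{L^\infty}\lesssim N^{-s}$. Therefore
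\[
\Big|\int g\,d\nu\Big|\lesssim\sum_NN^{-s}b_{CN}\lesssim1.
\]
By the Hahn--Banach theorem, $g$ agrees on $\Omega_0$ with an element of a fixed multiple of $\cB_{L+1}$. An affine change of variables replaces $\Omega_0$ by $\Omega$. The last assertion follows because the sums in $\mathrm P(L+1,\tau')$ have $C^s$ norm $O(m^s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Lemma \ref{first} gives $\mathrm P(1,\tau_1)$. Proposition \ref{step} then gives $\gamma_L(g)\lesssim\|g\|_{C^s}$ for all $L\ge2$ and $s>\tau_L$. For $L=1$ this is the second assertion of Lemma \ref{first}. This settles the case $\alpha>\tau_L$. If $h\in\cH^\alpha$ and $\alpha<\tau_L$, a smooth frequency cutoff at $N$ produces $g$ with $\|h-g\|_{L^\infty}\lesssim N^{-\alpha}$ and $\|g\|_{C^s}\lesssim N^{s-\alpha}$. Thus $\cE_L(\alpha,M)\lesssim M^{-\alpha/(s-\alpha)}$ for every $s>\tau_L$.
\end{proof}

\subsection{Distance from piecewise affine functions}

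We turn to the lower bound and assume the hypotheses of Theorem \ref{main}(2). For $\phi\in\cA$ and dyadic $H\ge1$, the Littlewood--Paley decomposition and the Lipschitz bound give
\begin{equation}\label{LP}
\phi=\phi_{\rm low}+\sum_{\substack{1/H\le K\le H\\K\text{ dyadic}}}K^{-1}u^K(K\,\cdot)+\phi_{\rm high},\qquad\|\phi_{\rm low}''\|_{L^\infty}+\|\phi_{\rm high}\|_{L^\infty}\lesssim\frac1H.
\end{equation}
Here $u^K=\psi*(K\phi(\cdot/K))\in\cU$. For fixed $C$, let $o_j(\phi)$ be the uniform distance from $\phi$ to the affine functions on $[j-C,j+C]$. We claim that
\begin{equation}\label{osc1}
\sum_{j=1}^mo_j(\phi)\lesssim V(m)\log(2m).
\end{equation}
Use (\ref{LP}) with $H\asymp m$. The two remainders contribute $O(1)$. By (\ref{localsup}), a term with $K\ge1$ contributes $O(K^{-1}V(Km))=O(V(m))$. A term with $K<1$ has second derivative $K(u^K)''(K\,\cdot)$, and each unit interval contains $O(1/K)$ of the points $Kj$. So it also contributes $O(V(m))$, which proves (\ref{osc1}).

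For dyadic $m\ge1$, let $\cD_m$ be the partition of $\Omega$ into cubes of side $1/m$. A cube $Q$ has side $l(Q)$, center $x_Q$ and concentric triple $3Q$. Put
\[
\osc(f,Q):=l(Q)^{-1}\min_{A\text{ affine}}\|f-A\|_{L^\infty(3Q)}.
\]
The next lemma shows that composition does not increase the index $v$. Its proof is a stopping time argument of the kind used in \cite{ds}.

\begin{lemma}\label{corona}
For each $L\ge0$, uniformly in $f\in\cB_L$, we have $\sum_{Q\in\cD_m}\osc(f,Q)\lessapprox m^{d-1+v}$.
\end{lemma}
\begin{proof}
The case $L=0$ is trivial. The sum is a continuous seminorm. By (\ref{hull}), it suffices to assume the bound for $f\in\cB_L$ at all scales and prove it for $\phi\circ f$ with $\phi\in\cA$.

For each dyadic cube $Q$ let $A_Q$ attain the minimum for $f$. Then $|\nabla A_Q|\lesssim1$. If $Q'$ is the parent of $Q$, then $|\nabla A_Q-\nabla A_{Q'}|\lesssim\osc(f,Q')$. Moreover,
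\[
\osc(\phi\circ f,Q)\le\osc(f,Q)+\osc(\phi\circ A_Q,Q),\qquad\osc(\phi\circ A_Q,Q)\lesssim|\nabla A_Q|.
\]
It remains to sum $\osc(\phi\circ A_Q,Q)$ over $Q\in\cD_m$. Cubes with $|\nabla A_Q|\le1/m$ contribute $O(m^{d-1})$. The others fall into $O(\log(2m))$ classes of the form $s\le|\nabla A_Q|<2s$. We fix one class.

Call a dyadic cube $P$ \emph{flat} if $\osc(f,P)\le c_0s/\log(2m)$, where $c_0$ is small in terms of $d$. A cube $Q$ of the class that is not flat contributes $O(\log(2m)\osc(f,Q))$, and these terms are summed by the induction hypothesis. For a flat cube $Q$ of the class, let $J(Q)\subseteq\Omega$ be its largest dyadic ancestor such that all dyadic cubes from $Q$ up to $J(Q)$ are flat. Along this chain the gradients vary by $O(c_0s)$.

Fix a cube $J$ that arises in this way. Then $s/2\le|\nabla A_J|\le3s$, so $|\partial_iA_J|\ge s/(2\sqrt d)$ for some $i$. Consider two cubes $Q\ne Q'$ with $J(Q)=J(Q')=J$ that lie in one row parallel to the $i$th axis. Put $h=|x_Q-x_{Q'}|$ and let $P\supseteq Q$ be the dyadic cube with $h\le l(P)<2h$. Then $P\subseteq J$ and $x_{Q'}\in3P$, so
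\[
|f(x_Q)-f(x_{Q'})|\ge\big(|\partial_iA_P|-4\osc(f,P)\big)h\gtrsim s/m.
\]
Thus the values $f(x_Q)$ in a row are $cs/m$-separated. They lie in an interval of length $O(s\,l(J))$, because $J$ is flat. Each set $A_Q(3Q)$ lies within $O(s/m)$ of $f(x_Q)$.

Apply (\ref{osc1}) to $(m/s)\phi(s\,\cdot/m+b)\in\cA$ with a suitable $b$. It shows that the row contributes $\lessapprox s(m\,l(J))^v$. All the rows of $J$ together contribute $\lessapprox s(m\,l(J))^{d-1+v}$. Finally, either $J=\Omega$ or the parent of $J$ is not flat. By the induction hypothesis, the number of such cubes of side $l$ is $\lessapprox s^{-1}l^{-(d-1+v)}$. Multiplying these two bounds and summing over $l$ and $s$ proves the lemma.
\end{proof}

\subsection{Gaussian widths}\label{sec: widths}

Let $N\ge2$ be dyadic. A \emph{design} is a set $X$ with exactly one point in each cube of $\cD_N$. Let $\|\cdot\|_q$ be the $L^q$ norm for the uniform probability on $X$. Gaussian widths are taken in the Hilbert space $L^2(X)$, that is,
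\[
w(T)=\bE\sup_{t\in T}N^{-d/2}\sum_{x\in X}\mathbf g_x\,t(x).
\]
For dyadic $1\le m\le N$, let $S_m\subseteq L^2(X)$ consist of the functions that are affine on each cube of $\cD_m$. Let $P_m$ be the orthogonal projection onto $S_m$. These spaces are nested, $\dim S_m\le(d+1)m^d$, and $P_N=I$.

For an affine function $A$ and $Q\in\cD_m$, the maximum of $|A|$ on $X\cap Q$ is at most a constant times its mean on $X\cap Q$. This is clear if $N/m$ is bounded. Otherwise it holds because $|A|\ge\frac12\sup_Q|A|$ on a corner subcube of side $\asymp l(Q)$. Hence the maximum of $|P_mf|$ on $X\cap Q$ is at most a constant times the mean of $|f|$ there, and $P_m$ is uniformly bounded on every $L^q(X)$. Lemma \ref{corona} now gives
\begin{equation}\label{L1}
\|f-P_mf\|_1\lesssim m^{-d-1}\sum_{Q\in\cD_m}\osc(f,Q)\lessapprox m^{-\beta},\qquad f\in\cB_L.
\end{equation}

\begin{proposition}\label{widths}
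For $L\ge1$, uniformly over designs and dyadic $1\le m\le N$,
\begin{equation}\label{wbound}
w((I-P_m)\cB_L)\lessapprox m^{d/2-\tau_L}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: one hidden layer.} The set $\cB_1$ lies in the closed convex hull of the functions $\phi(\omega\cdot x)$ with $\phi\in\cA$ and $|\omega|=1$. Taking this hull does not change the width. We may restrict $\omega$ to an $N^{-d-2}$-net of the sphere, at a cost of $O(N^{-2})$. By (G3), it then suffices to treat a single $\omega$.

Apply (\ref{LP}) with $H=N^{d+2}$. The remainders again contribute $O(N^{-2})$. Expand each $u^K$ by (\ref{sampling}) and split $\bZ$ into the blocks $J_i=\bZ\cap(i\lceil K\rceil,(i+1)\lceil K\rceil]$. Define $T_i:\ell^2(J_i)\to L^2(X)$ by
\[
T_ia=(I-P_m)\,K^{-1}\sum_{j\in J_i}a_j\,\theta(K\omega\cdot x-j).
\]
A slab of width $1/K$ contains a fraction $O(1/\min\{K,m\})$ of $X$. Combine this with the Cauchy--Schwarz inequality and the decay of $\theta$. When $K\le m$, first subtract the affine Taylor polynomial on each cube, which gains a factor $(K/m)^2$. We get
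\[
\|T_i\|\lesssim(1+|i|)^{-2}\cdot\begin{cases}K^{1/2}m^{-2},&K\le m,\\K^{-1}m^{-1/2},&K\ge m.\end{cases}
\]
Since $R$ is nondecreasing and subadditive, $\|T_i\|R(\lceil K\rceil)\lesssim(1+|i|)^{-2}m^{-3/2}R(m)$ in both cases. Apply (G1) and (G2), and sum over $i$ and the $O(\log N)$ values of $K$. The total is $\lessapprox m^{-3/2+r}=m^{d/2-\tau_1}$.

\emph{Step 2: from widths to coverings.} Assume (\ref{wbound}) for $L$, and write $\tau=\tau_L$. The hypothesis $d\ge3-2r$ gives $d/2<\tau\le d$. Put $p=d/\tau\in[1,2)$ and let $q\in(2,\infty]$ be the conjugate exponent. We claim that for $1\le k\le N^d$,
\begin{equation}\label{cover}
\cB_L^0\text{ has a net in }L^q(X)\text{ of radius }\lessapprox k^{-1/p}\text{ and log-cardinality }\lessapprox k.
\end{equation}
Choose a dyadic $m_0\le N$ with $m_0^d\asymp k$ and write
\[
f=P_{m_0}f+\sum_{m_0\le m<N}(P_{2m}-P_m)f.
\]
The first term lies in a bounded subset of a space of dimension $O(k)$. It can be specified to uniform accuracy $N^{-d}$ with $O(k\log N)$ bits.

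Consider a term of the sum. Since $P_{2m}-P_m=P_{2m}(I-P_m)$, (G1) and (G4) show that $O(k)$ bits specify it up to an error $e\in S_{2m}$ with $\|e\|_2\lessapprox m^{d/2-\tau}k^{-1/2}$. The numbers $e_Q=\max_{X\cap Q}|e|$, $Q\in\cD_{2m}$, satisfy $\sum_Qe_Q^2\lesssim m^d\|e\|_2^2$. With $O(k\log N)$ further bits, specify the $k$ cubes with the largest $e_Q$, and specify $e$ on them to accuracy $N^{-d}$. On the other cubes, if there are any, $|e|\lesssim(m^d/k)^{1/2}\|e\|_2$. So the $L^q$ norm of $e$ on those cubes is at most a constant times
\[
(m^d/k)^{1/2-1/q}\|e\|_2\lessapprox m^{d/p-\tau}k^{-1/p}=k^{-1/p}.
\]
There are $O(\log N)$ terms, so (\ref{cover}) follows.

\emph{Step 3: from coverings to widths.} By (\ref{hull}), the width for $L+1$ equals $w(T)$, where
\[
T=\{(I-P_m)(\phi\circ f):\ f\in\cB_L^0,\ \phi\in\cA,\ \phi(0)=0\}.
\]
On $[-1,1]$ these functions $\phi$ have a uniform $1/k$-net of log-cardinality $O(k)$, and $1/k\le k^{-1/p}$. By (\ref{cover}), $T$ has a net $T^{(k)}\subseteq T$ in $L^q(X)$ of radius $\lessapprox k^{-1/p}$ and log-cardinality $\lessapprox k$.

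By (\ref{L1}), all elements of $T$ have $L^1$ norm $\lessapprox m^{-\beta}$. Put $\rho=m^{-\beta(1-p/2)}$. H\"older's inequality
\[
\|t\|_2\le\|t\|_1^{1-p/2}\|t\|_q^{p/2}
\]
shows that the elements of $T$ have $L^2$ norm $\lessapprox\rho$, and that the net $T^{(k)}$ has $L^2$ radius $\lessapprox\rho k^{-1/2}$.

We now chain through these nets for $k=1,2,4,\dots,N^d$. By the Gaussian maximal inequality, the first net and each of the $O(\log N)$ links contribute $\lessapprox\rho$ to the width. The final residual has $L^2$ norm $\lessapprox\rho N^{-d/2}$, so it also contributes $\lessapprox\rho$. Thus $w(T)\lessapprox\rho=m^{d/2-\tau_{L+1}}$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $N=8m$ and let $X$ be the set of centers of $\cD_N$. Sums of disjoint bumps show that $\cH^\alpha$ realizes every pattern of values $\pm cN^{-\alpha}$ on $X$. Choosing the pattern $\sgn\mathbf g$ gives
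\[
w\big((I-P_m)\{\pm1\}^X\big)\ge\sqrt{2N^d/\pi}-\sqrt{(d+1)m^d}\ge N^{d/2}/2.
\]
The image under $I-P_m$ of the uniform ball of radius $\epsilon$ has width at most $\epsilon N^{d/2}$. Proposition \ref{widths} therefore implies, for every $\eta>0$,
\[
cN^{-\alpha}/2\le C_\eta MN^{-\tau_L+\eta}+\cE_L(\alpha,M).
\]
Let $\eta<\tau_L-\alpha$, and take $N\asymp M^{1/(\tau_L-\alpha-\eta)}$ so that the first term on the right is at most half of the left side. Then $\cE_L(\alpha,M)\gtrsim M^{-\alpha/(\tau_L-\alpha-\eta)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{entropy}]
For the upper bound, apply (\ref{cover}) with $N\asymp1/\epsilon$ and $k\asymp\epsilon^{-d/\tau_L-\eta}$. For functions in $\cB_L^0$, the $L^2$ distances on $\Omega$ and on $X$ differ by $O(1/N)$.

For the lower bound, apply $\mathrm P(L,\tau_L)$ to $\asymp m^d$ of the functions $\chi_{m,k}$ with disjoint supports inside $\Omega$. By Markov's inequality, at least half of the signed sums have $\gamma_L\lessapprox m^{\tau_L}$. Greedy selection gives $\exp(cm^d)$ of them whose signs differ pairwise in a fixed proportion of places. These functions are separated by a constant in $L^2(\Omega)$. Rescaling them into $\cB_L^0$ completes the proof.
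\end{proof}

\section{Nonparametric regression}\label{sec: regression}

The same number $\tau_L$ governs approximation in Theorem \ref{main} and complexity in Proposition \ref{widths}. It therefore cancels when the two errors are balanced. Consider independent observations
\[
Y_i=h(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $X_i$ have a distribution $\mu$ with bounded density on $\Omega$. The noises $\xi_i$ are centered Gaussian variables of fixed variance, independent of the $X_i$. Let $\cF_n$ consist of the networks in $\NN_L(M_n)$ of width at most $W_n$. Let $f_n^*\in\cF_n$ be any estimator that minimizes $\frac1n\sum_i(f(X_i)-Y_i)^2$ over $\cF_n$ up to an error $1/n$. We write $\cT f=\max\{-1,\min\{f,1\}\}$.

\begin{theorem}\label{regression}
Suppose that $\cS$ has indices $(v,r)$, that $d\ge3-2r$, and that $n^{3L}\le W_n\le\infty$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
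\item If $L\ge2$, $0<\alpha<\tau_L$ and $M_n\asymp n^{\frac{\tau_L-\alpha}{d+2\alpha}}$, then
\[
\sup_{h\in\cH^\alpha}\bE\|\cT f_n^*-h\|_{L^2(\mu)}^2\le n^{-\frac{2\alpha}{d+2\alpha}+o(1)}.
\]
This also holds for $L=1$ if $E(m)=m^{r+o(1)}$.
\item If $L\ge1$ and $M_n=1$, then
\[
\sup_{h\in\cB_L^0}\bE\|\cT f_n^*-h\|_{L^2(\mu)}^2\le n^{-\frac{2\tau_L}{d+2\tau_L}+o(1)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In case (2) put $\alpha=\tau_L$. In this proof $\lessapprox$ hides factors $C_\eta n^\eta$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical measure. Choose dyadic $m\le N$ with $m\asymp n^{1/(d+2\alpha)}$ and $N^d\asymp n$. Then $M_n\asymp m^{\tau_L-\alpha}$ and $m^{\tau_L}\lesssim n$. By Theorem \ref{main} and Remark \ref{width}, some $f^\circ\in\cF_n$ satisfies $\|f^\circ-h\|_{L^\infty(\Omega)}\lessapprox m^{-\alpha}$.

With probability $1-O(n^{-1})$, no cube of $\cD_N$ contains more than $C\log n$ of the $X_i$. On this event, split the sample into $O(\log n)$ groups with at most one point in each cube, and extend each group to a design. Let $\Pi$ be the orthogonal projection of $\bR^n$ onto the vectors that are, on each group, affine on every cube of $\cD_m$. Its rank is $O(m^d\log n)$. Applying Proposition \ref{widths} and (G1) to each group gives
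\begin{equation}\label{sample}
w((I-\Pi)M_n\cB_L)\lessapprox m^{d/2-\alpha},
\end{equation}
where the width is taken for $\|\cdot\|_n$.

The definition of $f_n^*$ implies
\[
\|f_n^*-h\|_n^2\le\|f^\circ-h\|_n^2+2\|\Pi\xi\|_n\|f_n^*-f^\circ\|_n+4\sup_{f\in M_n\cB_L}\langle\xi,(I-\Pi)f\rangle_n+\frac1n.
\]
Use the triangle and Young inequalities on the second term, and average over the noise. On the event above we obtain
\begin{equation}\label{empirical}
\bE_\xi\|\cT f_n^*-h\|_n^2\le\bE_\xi\|f_n^*-h\|_n^2\lessapprox m^{-2\alpha}+\frac{m^d}n+\frac{m^{d/2-\alpha}}{\sqrt n}\lesssim m^{-2\alpha}.
\end{equation}

To pass to $L^2(\mu)$ we use offset symmetrization, as in \cite{lrs}. The class $\cG=\{\cT f-h:f\in\cF_n\}$ is bounded by $2$. Introducing an independent copy of the sample and random signs gives
\begin{equation}\label{offset}
\bE\sup_{g\in\cG}\big(\|g\|_{L^2(\mu)}^2-2\|g\|_n^2\big)\le\bE\sup_{g\in\cG}\frac1n\sum_{i=1}^n(3\varepsilon_i-1)g(X_i)^2.
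\end{equation}
If $|f(0)|>M_n+1$, then $\cT f$ is the constant $1$ or $-1$ on $\Omega$. The other $f\in\cF_n$ are bounded by $2M_n+1$. Cover $\Pi f$ by a volume argument, and cover $(I-\Pi)f$ by (G4) and (\ref{sample}). On the same event, this gives an $m^{-\alpha}$-net $\cG'\subseteq\cG$ for $\|\cdot\|_n$ with $\log|\cG'|\lessapprox m^d$.

For real $a,b$ with $|b|\le2$, we have
\[
(3\varepsilon_i-1)a^2\le(3\varepsilon_i-\tfrac12)b^2+28(a-b)^2,\qquad\bE\exp\big((3\varepsilon_i-\tfrac12)b^2/36\big)\le1.
\]
So the expectation over the signs in (\ref{offset}) is at most $28m^{-2\alpha}+36n^{-1}\log|\cG'|\lessapprox m^{-2\alpha}$. The exceptional event contributes $O(n^{-1})$, because $\cG$ is bounded. Combining this with (\ref{empirical}) proves both statements.
\end{proof}

For uniform $\mu$ and positive noise variance, neither exponent can be improved by any estimator. In case (1) this is Stone's theorem \cite{stone}. In case (2) it follows from Corollary \ref{entropy} and the lower bound of Yang and Barron \cite{yb}: $L^2$ entropy $\epsilon^{-p+o(1)}$ forces a squared risk of at least $n^{-2/(2+p)-o(1)}$.

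\section{Conclusion}\label{sec: conclusion}

Under a path norm constraint, the effect of a Lipschitz activation on approximation and entropy exponents reduces to two univariate indices. Changing the activation can lower the required norm by a power of the accuracy at every depth. It also enlarges the network class by the matching amount, so the minimax exponent for H\"older regression is retained below the critical smoothness.

Several questions remain. We have not identified the factors $M^{o(1)}$, or decided whether a bounded norm suffices at $\alpha=\tau_L$. For $d=2$ and $r<1/2$ we prove the upper bound but no matching lower bound. For one hidden layer, the matching upper bound requires $E(m)=m^{r+o(1)}$, which fails for trainable activations. Finally, the proofs use the Lipschitz bound at all scales, so deep ReLU$^k$ networks with $k\ge2$ need a different argument.

\end{document}
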